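\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{^{\intercal}}

\title{A Short Convergence Proof for the Trust Region Solver\\ Used in Data Poisoning Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Si, Zhu, Li and Hsieh reduce label poisoning of graph-based semi-supervised regression to a nonconvex trust region problem. Their main theorem says that a gradient method finds its global minimum. We give short, self-contained proofs for both forms of the method in their paper. For the fixed-step form, the squared distance to the solution, divided by one eigencoordinate of the iterate, shrinks by a constant factor at every step. For the line-search form, one exact expansion of the objective gives both convergence and their asymptotic rate, with the same constant. Neither proof examines limit points or classifies stationary points. We also show by example that the line search needs a bound on its step size.
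\end{abstract}

\section{Introduction}
Label propagation predicts unknown labels by applying a linear map to the known ones. An attacker who perturbs the known labels within an $\ell_2$ budget, in order to maximize the squared prediction error, must therefore minimize a nonconvex quadratic over a ball. Such a problem can have saddle points and a spurious local minimum. Liu et al.~\cite{liu} show that a suitably initialized gradient method avoids them (their Theorem~1), and that it eventually converges linearly (their Theorem~2).

The proofs we know of such results are indirect. They show that limit points are stationary, rule out every stationary point but one, and then obtain the rate from a separate theory. Can one simply bound the distance to the solution instead? This paper does so. Its contributions are the following.
\begin{itemize}
\item For projected gradient descent, the iteration for which \cite{liu} argues its Theorem~1, we prove convergence by dividing one inequality by another. This also gives an explicit linear rate from the first step.
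\item For the two-phase algorithm with line search, for which that theorem is stated, we derive convergence and the rate from one identity.
\item We show that the theorem fails if the line search may take arbitrarily long steps. It is enough to apply the theorem's own step bound in both phases.
\end{itemize}
The proofs use only elementary linear algebra and calculus.

\section{Related Work}
Beck and Vaisbourd~\cite{beck} proved that projected gradient descent, started at the origin, solves the trust region problem in the easy case. The shortest proof we know for the initialization of \cite{liu} is that of Carmon and Duchi~\cite[Proposition~3.1]{carmon}. It combines the characterization of global minimizers, a sign test that identifies the minimizer among stationary points, invariance of that sign, the descent inequality for projected steps, and a limit point argument. It gives no rate. Jiang and Li~\cite{jiang} obtain a local linear rate through error bounds and a Kurdyka--{\L}ojasiewicz inequality.

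On the sphere, Mor, Shustin and Avron~\cite{mor} follow the same plan for Riemannian gradient descent with steps at most $1/\|g\|$, where $g$ is the linear term of the objective. Both they and \cite{liu} quote the stationarity of limit points from \cite[Theorem~4.3.1]{absil}. The rate in \cite{liu} is quoted from \cite[Theorem~4.5.6]{absil}.

Our proofs differ in two ways. 1) For fixed steps, a single contraction replaces the sign test, the descent inequality, the limit point argument and the separate rate analysis. We have not seen this contraction elsewhere. 2) For line search, we keep the sign invariance of \cite{beck,carmon,liu,mor} and the usual lower bound on Armijo steps (see \cite{boumal}), proving both. A direct estimate at the current iterate then replaces the classification of stationary points and both quoted theorems.

Several other ingredients are classical. Constructing the minimizer from the secular equation and expanding the Lagrangian are standard~\cite{more}. Dividing by the dominant coordinate imitates the textbook analysis of the power method, and \eqref{eq:norm} below is a variant of the identity behind the Dunkl--Williams inequality~\cite{dunkl}. Deriving a rate from gradient domination goes back to Le\v{z}anski, Polyak and {\L}ojasiewicz. Balashov, Polyak and Tremba~\cite{balashov} do this on the sphere, including for homogeneous quadratics.

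\section{Gradient Solver for the Trust Region Problem}
\subsection{Problem setting}
Let $H$ be a symmetric $n\times n$ matrix, $n\ge2$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and $\lambda_1<0$. Write $\beta=\|H\|_{\rm op}$. The problem is
\begin{equation}\label{eq:problem}
\min_{\|z\|\le1}\ f(z)=\tfrac12z\T Hz+g\T z.
\end{equation}
For label poisoning with propagation matrix $K$, known labels $y_l$, test labels $y_u$ and unit budget, $H=-K\T K$ and $g=K\T(y_u-Ky_l)$.

As in the appendix of \cite{liu}, we assume the \emph{easy case}: some unit eigenvector $v$ for $\lambda_1$ is not orthogonal to $g$. We choose its sign so that
\[
\gamma:=-g\T v>0,
\]
and call $x_t=v\T z_t$ the \emph{height} of an iterate $z_t$. Problem \eqref{eq:problem} then has a unique minimizer $z^*$, and there is a number $\lambda^*$ with
\begin{equation}\label{eq:star}
Hz^*+g=-\lambda^*z^*,\qquad \|z^*\|=1,\qquad \lambda^*>-\lambda_1.
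\end{equation}
This is verified at the start of Appendix~\ref{app:proof}.

\subsection{Toy example}
Take $H=\operatorname{diag}(-3,1)$ and $g=-(\gamma,2)$, and run projected gradient descent with a small step $\eta$ from $-g/(2\|g\|)$. If $\gamma=0$, the iterates stay on the second axis and stop at $(0,1)$, where $f=-3/2$. Since $f(\sqrt3/2,1/2)=-2$, the easy case assumption cannot be dropped.

If $\gamma$ is tiny and positive, the iterates linger near $(0,1)$. There the objective and the distance to $z^*$ hardly change, but each step multiplies the height by about $(1+3\eta)/(1+\eta)$ or more. This suggests measuring progress by $\|z_t-z^*\|^2/x_t$.

\subsection{The solver and its guarantees}
The solver starts at $z_0=-ag/\|g\|$ with $0<a<1$, so $x_0=a\gamma/\|g\|>0$. A \emph{projected step} of size $\eta>0$ is
\begin{equation}\tag{P}
z_{t+1}=w_t/N_t,\qquad w_t=z_t-\eta(Hz_t+g),\qquad N_t=\max(1,\|w_t\|).
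\end{equation}
A \emph{sphere step} from a unit vector $z_t$ is
\begin{equation}\tag{S}
z_{t+1}=y_t(\alpha_t),\qquad y_t(\alpha)=\frac{z_t-\alpha p_t}{\|z_t-\alpha p_t\|},\qquad p_t=(I-z_tz_t\T)(Hz_t+g).
\end{equation}
The line search is the Armijo rule of \cite{absil}, on which \cite{liu} relies. Given $\bar\alpha>0$ and $\rho,\sigma\in(0,1)$, it takes for $\alpha_t$ the first $\alpha$ among $\bar\alpha,\rho\bar\alpha,\rho^2\bar\alpha,\dots$ such that
\[
f(z_t)-f(y_t(\alpha))\ge\sigma\alpha\|p_t\|^2 .
\]

\begin{quote}
\textbf{Algorithm 1} \cite{liu}. \emph{Phase I:} apply (P) while $\|z_t\|<1$. \emph{Phase II:} apply (S) from then on.
\end{quote}
The pseudocode in \cite{liu} leaves implicit the projection in the last step of phase~I, which puts phase~II on the sphere. Its convergence theorem is stated for Algorithm~1, while its appendix argues it for (P) alone. We prove both versions. All proofs are in Appendix~\ref{app:proof}.

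\begin{theorem}[Global convergence]\label{th:conv}\leavevmode
\begin{enumerate}
\item[(a)] Let $\eta(\lambda_1+\lambda_n)\le2$, which holds in particular if $\eta<1/\beta$. If {\rm(P)} is used at every step, then
\[
\|z_t-z^*\|^2\le\frac{4\|g\|}{a\gamma}\,q^t\quad\text{for all }t\ge0,\qquad q=\frac{1-\eta\lambda_1}{1+\eta\lambda^*}<1.
\]
\item[(b)] Let $\eta>0$ and $\bar\alpha\le\max(1/\beta,1/\|g\|)$. Then the iterates of Algorithm~1 converge to $z^*$.
\end{enumerate}
\end{theorem}

The further hypothesis $a<\|g\|^3/|g\T Hg|$ of \cite{liu} is not needed. Part (b) covers the step bound $1/\beta$ of \cite{liu}, applied in both phases. If that bound is read as restricting phase~I only, the claim is false (Appendix~\ref{app:example}).

\begin{lemma}[Length of phase I]\label{le:phase}
Phase I ends. With $\kappa=\gamma/|\lambda_1|$, the last index $T_1$ with $\|z_{T_1}\|<1$ satisfies
\[
T_1\le\frac{\log(1+\kappa)-\log(x_0+\kappa)}{\log(1-\eta\lambda_1)}.
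\]
\end{lemma}

Let $m$ and $M$ be the minimum and maximum of $u\T(H+\lambda^*I)u$ over unit vectors $u\perp z^*$. These are the extreme eigenvalues of the Riemannian Hessian at $z^*$, and $m\ge\lambda_1+\lambda^*>0$.

\begin{theorem}[Rate in phase II]\label{th:rate}
Suppose that Algorithm~1 converges to $z^*$, as it does under Theorem~\ref{th:conv}(b). Let
\[
r_*=1-\min\Big(2\sigma\bar\alpha m,\ 4\sigma(1-\sigma)\rho\,\frac mM\Big).
\]
For each $r\in(r_*,1)$ and all large $t$, we have $f(z_{t+1})-f(z^*)\le r\,\big(f(z_t)-f(z^*)\big)$.
\end{theorem}

Both bounds agree with those of \cite{liu}, whose formula for $r_*$ writes $\lambda_{H,\min},\lambda_{H,\max},\beta$ for our $m,M,\rho$.

\section{Conclusion}
One eigencoordinate controls the solver. With fixed steps, its growth pays for the expansion caused by negative curvature. With line search, it makes the exact quadratic model on the sphere strongly convex once the gradient is small. In both cases the distance to the global minimizer is bounded directly.

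\appendix
\section{Proof of Convergence}\label{app:proof}
We first verify \eqref{eq:star}. For $\lambda>-\lambda_1$, the norm $\|(H+\lambda I)^{-1}g\|$ is continuous, is at least $\gamma/(\lambda+\lambda_1)$, and tends to $0$ as $\lambda\to\infty$. So it equals $1$ at some $\lambda^*>-\lambda_1>0$. The vector $z^*=-(H+\lambda^*I)^{-1}g$ satisfies \eqref{eq:star}. It is the unique minimizer on the ball because
\[
f(y)-f(z^*)=\tfrac12(y-z^*)\T(H+\lambda^*I)(y-z^*)+\tfrac12\lambda^*(1-\|y\|^2).
\]

\subsection{Projected steps}
Put $c=1-\eta\lambda_1$ and $c_*=1+\eta\lambda^*$, so that $1<c<c_*$. The $v$-component of (P) is
\begin{equation}\label{eq:height}
N_tx_{t+1}=cx_t+\eta\gamma\ge cx_t .
\end{equation}
In particular, projected steps keep the height positive.

\begin{proof}[Proof of Theorem~\ref{th:conv}(a)]
By \eqref{eq:star}, $w_t-c_*z^*=(I-\eta H)(z_t-z^*)$, and the step bound gives $\|I-\eta H\|_{\rm op}=c$. Substituting $w_t=N_tz_{t+1}$ and expanding,
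\begin{equation}\label{eq:norm}
\|w_t-c_*z^*\|^2-c_*N_t\|z_{t+1}-z^*\|^2=(N_t-c_*)\big(N_t\|z_{t+1}\|^2-c_*\big)\ge0 .
\end{equation}
Indeed, either $\|z_{t+1}\|=1$ and the two factors are equal, or $N_t=1$ and both are negative. Hence $c_*N_t\|z_{t+1}-z^*\|^2\le c^2\|z_t-z^*\|^2$. Dividing by \eqref{eq:height} cancels $N_t$ and leaves
\[
\frac{\|z_{t+1}-z^*\|^2}{x_{t+1}}\le\frac{c}{c_*}\cdot\frac{\|z_t-z^*\|^2}{x_t}.
\]
Iterate, and use $x_t\le1$, $\|z_0-z^*\|\le2$ and $x_0=a\gamma/\|g\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:phase}]
If $z_0,\dots,z_t$ lie in the open ball, then $N_0=\dots=N_{t-1}=1$. So \eqref{eq:height} gives $c^t(x_0+\kappa)=x_t+\kappa<1+\kappa$. Take logarithms.
\end{proof}

\subsection{Sphere steps}
For a unit vector $z$, put $A(z)=H-(z\T Hz+g\T z)I$ and $p(z)=A(z)z+g$. Then $p(z)\perp z$ and $p_t=p(z_t)$. As a function of a unit vector $y$, $f(y)$ differs from $\frac12y\T A(z)y+g\T y$ by a constant. Expanding this quadratic at $z$ gives
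\begin{equation}\label{eq:expand}
f(y)-f(z)=p(z)\T(y-z)+\tfrac12(y-z)\T A(z)(y-z)\qquad(\|y\|=\|z\|=1).
\end{equation}
Below, all indices belong to phase II. By Lemma~\ref{le:phase} and \eqref{eq:height}, this phase is reached and starts at positive height.

\begin{proof}[Proof of Theorem~\ref{th:conv}(b)]
\emph{The gradient tends to zero.} Let $y=y_t(\alpha)$ and $N=(1+\alpha^2\|p_t\|^2)^{1/2}$. Then
\[
p_t\T(y-z_t)=-\alpha\|p_t\|^2/N,\qquad \|y-z_t\|^2=2(N-1)/N\le\alpha^2\|p_t\|^2/N.
\]
Suppose $L>0$ satisfies $(y-z_t)\T A(z_t)(y-z_t)\le L\|y-z_t\|^2$ for all $\alpha\in(0,\bar\alpha]$. Then \eqref{eq:expand} gives $f(z_t)-f(y)\ge\alpha\|p_t\|^2(1-L\alpha/2)/N$. Since $N\le1+\alpha\|p_t\|$, a trial step is accepted whenever $1-L\alpha/2\ge\sigma(1+\alpha\|p_t\|)$. Therefore
\begin{equation}\label{eq:armijo}
f(z_t)-f(z_{t+1})\ge\sigma\min\Big(\bar\alpha,\ \frac{2\rho(1-\sigma)}{L+2\sigma\|p_t\|}\Big)\|p_t\|^2 .
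\end{equation}
We may always take $L=2\beta+\|g\|$. As $f$ and $p$ are bounded on the sphere, summing \eqref{eq:armijo} shows that $p_t\to0$.

\emph{The expansion becomes convex.} The least eigenvalue of $A(z_t)$, with eigenvector $v$, is
\[
\nu_t=\lambda_1-z_t\T Hz_t-g\T z_t=\lambda_1-f(z_t)-\tfrac12z_t\T Hz_t .
\]
Thus $\nu_t\le\|g\|$ and $v\T p_t=\nu_tx_t-\gamma$, so $x_{t+1}$ has the sign of $(1-\alpha_t\nu_t)x_t+\alpha_t\gamma$. If $\bar\alpha\nu_t\le1$ for all $t$, the height stays positive. Otherwise some $\nu_s$ exceeds $1/\bar\alpha\ge\min(\beta,\|g\|)$, and hence exceeds $\beta$. Since $f(z_t)$ does not increase, we then have $\nu_t\ge\nu_s-\beta>0$ for all $t\ge s$.

In either case, one of $x_t,\nu_t$ is positive for all large $t$. Their product $\gamma+v\T p_t$ tends to $\gamma$, and $|x_t|\le1$. So $\nu_t\ge\gamma/2$ for all large $t$.

For such $t$, put $d_t=\|z_t-z^*\|$ and take $z=z_t$, $y=z^*$ in \eqref{eq:expand}. This gives $0\ge-\|p_t\|d_t+\gamma d_t^2/4$, so $d_t\le4\|p_t\|/\gamma\to0$.
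\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
By \eqref{eq:star}, $A(z^*)=H+\lambda^*I$ and $p_t\to p(z^*)=0$. Fix $\varepsilon\in(0,m)$. For distinct unit vectors $y,z$, the direction $u=(y-z)/\|y-z\|$ is orthogonal to $y+z$, so $u\T z^*\to0$ as $y,z\to z^*$. Hence, for $y,z$ close enough to $z^*$,
\[
(m-\varepsilon)\|y-z\|^2\le(y-z)\T A(z)(y-z)\le(M+\varepsilon)\|y-z\|^2 .
\]
For large $t$ this applies with $z=z_t$ to every $y=y_t(\alpha)$ with $0<\alpha\le\bar\alpha$, because $\|y-z_t\|\le\bar\alpha\|p_t\|$. So \eqref{eq:armijo} holds with $L=M+\varepsilon$. It also applies to $y=z^*$, for which \eqref{eq:expand} gives
\[
\Delta_t:=f(z_t)-f(z^*)\le\|p_t\|d_t-\tfrac12(m-\varepsilon)d_t^2\le\frac{\|p_t\|^2}{2(m-\varepsilon)}.
\]
Combining the two,
\[
\Delta_{t+1}\le\Big[1-2\sigma(m-\varepsilon)\min\Big(\bar\alpha,\ \frac{2\rho(1-\sigma)}{M+\varepsilon+2\sigma\|p_t\|}\Big)\Big]\Delta_t .
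\]
The bracket tends to $r_*$ when $t\to\infty$ and then $\varepsilon\to0$.
\end{proof}

These proofs use the line search only through \eqref{eq:armijo} and $0<\alpha_t\le\bar\alpha$. They therefore cover any step in $(0,\bar\alpha]$ that does at least as well as the Armijo step, including exact line search on that interval.

\section{Supplementary Example on the Line Search}\label{app:example}
This section is not used in the proofs. It shows that Theorem~\ref{th:conv}(b) needs some restriction on the line search.

\begin{proposition}
There are an indefinite easy-case instance and Armijo parameters such that $\eta<1/\beta$ and $a=\frac12<\|g\|^3/|g\T Hg|$, but Algorithm~1 does not converge to $z^*$.
\end{proposition}

\begin{proof}
For a large real number $k$, take
\[
H=\operatorname{diag}(-k,1),\quad g=-\big(\tfrac35,\tfrac45k\big),\quad\eta=\tfrac3{4k},\quad a=\rho=\tfrac12,\quad\sigma=\tfrac1{200}.
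\]
Then $\gamma=3/5$, $\beta=k$ and $\|g\|^3/|g\T Hg|\to\infty$, so the hypotheses hold. The point $s=(-3/5,4/5)$ has $p(s)=0$ and $A(s)=\operatorname{diag}(-1,k)$. By \eqref{eq:expand},
\[
F(\phi):=f(\sin\phi,\cos\phi)-f(s)=\tfrac k2\big(\cos\phi-\tfrac45\big)^2-\tfrac12\big(\sin\phi+\tfrac35\big)^2\ge-2 .
\]
In particular $f(3/5,4/5)<f(s)$, so $s\ne z^*$. In this coordinate $\|p\|=|F'(\phi)|$, and a sphere step sends $\phi$ to $\phi-\arctan(\alpha F'(\phi))$. Put $d=4/5-1/\sqrt2=0.0928\ldots$

The vector $w_0=(O(1/k),\,11/10+O(1/k))$ has a positive first entry. So phase~I ends after one step, at an angle $0<\phi_1=O(1/k)$, and $-F'(\phi_1)$ lies between two positive constants. Choose $\bar\alpha=\tan(\pi/4-\phi_1)/|F'(\phi_1)|=\Theta(1)$. The first trial lands at $\pi/4$ and lowers $f$ by $k(1/25-d^2)/2+O(1)$. The Armijo rule asks only for $O(1)$, so it accepts.

Next, $F'(\pi/4)=kd/\sqrt2+O(1)$. The step $\alpha^\circ=7/F'(\pi/4)$ leads to the angle $\pi/4-\arctan7=-\arctan(3/4)$, which is the point $s$. The ratio $\bar\alpha/\alpha^\circ$ is continuous in $k$ and tends to infinity, so it is a power of $2$ for arbitrarily large $k$. Take such a $k$.

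The step $\alpha^\circ$ lowers $f$ by $kd^2/2+O(1)$, and no step improves on this by more than $2$. For the trial $2^j\alpha^\circ$, the rule asks for a decrease of $2^j\cdot7\sigma F'(\pi/4)$. Since $7\sqrt2\,\sigma<d<14\sqrt2\,\sigma$, for large $k$ it rejects every $j\ge1$ and accepts $j=0$. Thus $z_t=s$ for all $t\ge3$.
\end{proof}

\end{document}
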